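\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\RU}{R^2_{\mathcal{GU}}}
\newcommand{\rU}{\rho^2_{\mathcal{GU}}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\cth}{\check\theta}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}

\begin{document}
\title{An Edgeworth expansion for the generalized Pearson correlation square with unspecified line memberships}
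\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Pearson correlation square of Li, Tong and Bickel clusters a bivariate sample around $K$ lines and averages the squared within-cluster correlations. Their central limit theorem omits the variability of the cluster boundaries, and we show that its variance is incorrect even for Gaussian data. We give the correct limit and then go one order further. Our main result is an Edgeworth expansion with explicit coefficients and uniform error $o(n^{-1/2})$, for smooth densities with slightly more than six moments and a nondegenerate optimal clustering. It yields the optimal Berry--Esseen rate $n^{-1/2}$, with no logarithmic loss, although the clustering criterion is nonconvex and the statistic is discontinuous in the data. We also find the first-order limit when the optimal lines are not unique. For two independent standard Gaussian variables and $K=2$, the statistic does not converge to a constant.
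\end{abstract}

\section{Introduction}

Two variables, such as the expression levels of two genes, may follow different linear trends in subpopulations that the analyst does not observe. Li, Tong and Bickel (2018) proposed a measure $\RU$ for this situation. It fits $K$ lines by least squares in the perpendicular distance, assigns each observation to its nearest line, and averages the squared correlations of the clusters. Inference for its population value $\rU$ rests on their Theorem 3.4, which gives $\RU$ the normal limit it would have if the optimal population lines were known.\footnote{All statements about that paper refer to the arXiv text. We have not compared it with the journal version (Li et al., 2024).}

That theorem needs a correction. Its proof shows that the moments of the estimated clusters and those of the ideal clusters differ by $o_P(1)$, whereas Slutsky's theorem requires $o_P(n^{-1/2})$. The omitted term can be large. Take $K=2$ and a bivariate Gaussian distribution whose principal variances have ratio $2$ and whose major axis has angle $\pi/8$. A nominal $95\%$ interval based on that theorem then has limiting coverage of about $55\%$ (Section \ref{sec:ex}).

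Two bodies of work bear on the distribution of $\RU$. The first treats clustering to first order. Pollard (1981, 1982) proved consistency and asymptotic normality of $K$-means, with boundary terms in the Hessian. Clustering around lines was studied by Van Aelst et al.\ (2006), and consistency of a trimmed version by Garc\'ia-Escudero et al.\ (2009). Singular Hessians lead to slower rates (Serinko and Babu, 1992; Radchenko, 2008), as they do for Fr\'echet means (Eltzner and Huckemann, 2019; Nakabayashi, 2026). The second body of work treats the accuracy of normal approximations. Bhattacharya and Ghosh (1978) established Edgeworth expansions for smooth functions of sample means, which covers the case of observed line memberships. For discontinuous estimating equations there are expansions for sample quantiles (Reiss, 1976) and $L_1$ regression (De Angelis et al., 1993), and a root-$n$ approximation up to logarithms for regression quantiles (Portnoy, 2012). These three problems are convex. We know of no Edgeworth expansion, and no Berry--Esseen bound of order $n^{-1/2}$, for a statistic of $K$-lines clusters.

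We answer three questions.
\begin{itemize}
\item What is the first-order limit? Theorem \ref{thm:first} gives the correct variance, and also a limit law that does not assume unique optimal lines. This part uses standard methods.
\item How accurate is the corrected normal approximation? Observations near the cluster boundaries add a remainder of order $n^{-1/4}$ to $\sqrt n(\RU-\rU)$, of the type studied by Kiefer (1967). We show that the distribution function is nevertheless within $O(n^{-1/2})$ of its limit.
\item What is the leading error? Theorem \ref{thm:main}, our main result, identifies it exactly. It includes a boundary integral that measures the effect of each observation on its own line membership.
\end{itemize}

Section \ref{sec:sample} defines the statistic, and Section \ref{sec:asym} states the limit theorems. Section \ref{sec:ex} works out examples, and Section \ref{sec:disc} discusses limitations. The Supplementary Material contains the proofs.

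\section{Sample-level generalized Pearson correlation square}\label{sec:sample}

Throughout, $K\ge2$ is fixed, and $\xi_i=(X_i,Y_i)$, $i=1,\ldots,n$, are independent draws from a distribution $P$ with a density $p$ and finite fourth moments. We write $Ph=\int h\,dP$, $P_n$ for the empirical measure, and $\G_n=\sqrt n(P_n-P)$.

A line is the zero set of an affine function $\ell$ of $z=(x,y)$ with unit gradient. A \emph{configuration} $\theta$ is a multiset of $K$ lines $\ell_1,\ldots,\ell_K$, with loss
\[
m_\theta(z)=\min_k\ell_k^2(z).
\]
The \emph{label} of $z$ is the smallest minimizing index, and the \emph{cell} $C_k(\theta)$ is the set of points with label $k$. Let $t_\theta(z)\in\R^{6K}$ have $k$-th block
\[
(1,x,y,x^2,xy,y^2)\,\one\{z\in C_k(\theta)\}.
\]
Let $\mathcal R$ be the rational function that turns a vector of such cell moments into $\sum_k(\text{mass of cell }k)\times(\text{squared correlation in cell }k)$.

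\begin{definition}[Li, Tong and Bickel]
Let $\hth$ be a global minimizer of $P_nm_\theta$. The sample-level generalized Pearson correlation square is $\RU=\mathcal R(P_nt_{\hth})$.
\end{definition}

For $n>2K$, almost surely no observation has two nearest fitted lines (Lemma \ref{lem:basic}), so the rule for ties is immaterial.

\section{Population-level measure and asymptotics}\label{sec:asym}

\subsection{Population-level quantities}

\begin{definition}
Put $W(\theta)=Pm_\theta$, $T(\theta)=Pt_\theta$ and $\Gamma(\theta)=\mathcal R\{T(\theta)\}$. Let $M$ be the set of minimizers of $W$. If $M=\{\theta_0\}$, then $\rU=\Gamma(\theta_0)$.
\end{definition}

Near a configuration of distinct lines we use the following coordinates. Choose Cartesian coordinates $(u,v)$ in which the $k$-th line is $v=0$. A nearby line has $\ell_k=v\cos a-u\sin a-c$. We describe it by the coefficients of $uv$ and $v$ in $\ell_k^2$, namely $(-\sin2a,-2c\cos a)$. These give analytic coordinates $\theta\in\R^{2K}$. Define
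\[
\psi_\theta=\sum_k(\nabla_\theta\ell_k^2)\one_{C_k(\theta)}=A(\theta)t_\theta,
\]
where $A(\theta)$ is an analytic $2K\times6K$ matrix. By dominated convergence, $W$ is continuously differentiable with $\nabla W=P\psi_\theta=A(\theta)T(\theta)$. Also define
\[
\phi_\theta=\nabla\mathcal R\{T(\theta)\}\cdot t_\theta
=\sum_k\{\rho_k^2+2\rho_k\tilde x_k\tilde y_k-\rho_k^2(\tilde x_k^2+\tilde y_k^2)\}\one_{C_k(\theta)}.
\]
Here $\rho_k$ is the correlation in cell $k$, and $\tilde x_k,\tilde y_k$ are the coordinates standardized within that cell.

When $M=\{\theta_0\}$, we center the coordinates so that $\theta_0=0$, and write $\psi=\psi_0$, $\phi=\phi_0$ and $H=\nabla^2W(0)$. The variance asserted by Li, Tong and Bickel is $\var(\phi)$.

\subsection{First-order asymptotic distribution of $\RU$}

Let $\G$ be the centered Gaussian process with $\cov(\G h,\G h')=\cov_P(h,h')$.

\begin{theorem}\label{thm:first}
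(i) The process $\G m_\theta$ almost surely has a unique minimizer $\theta^*$ on $M$, and
\[
\big(\RU,\ \sqrt n\{\RU-\Gamma(\hth)\}\big)\longrightarrow\big(\Gamma(\theta^*),\ \G\phi_{\theta^*}\big)\quad\text{in distribution}.
\]
(ii) Suppose that $M=\{\theta_0\}$, that $T$ is differentiable at $\theta_0$, and that $H$ is nonsingular. Then $\sqrt n(\RU-\rU)\to\cN(0,\sigma^2)$ in distribution, where
\begin{equation}\label{eq:f}
\sigma^2=\var(f),\qquad f=\phi-\nabla\Gamma(0)\tran H^{-1}\psi .
\end{equation}
\end{theorem}

\begin{remark}
Under uniqueness, $\var(\phi)$ is thus the right variance for the random target $\Gamma(\hth)$. Inference for $\rU$ needs $\sigma^2$, which does not depend on the choice of coordinates. Under (ii), difference quotients of $P_nt_\theta$ at $\hth$, with step $\eta_n\to0$ and $\sqrt n\eta_n\to\infty$, estimate $\nabla T(0)$ consistently, because $\hth$ and $\sup_\theta|P_nt_\theta-T(\theta)|$ are $O_P(n^{-1/2})$. Substitution in \eqref{eq:f} gives a consistent estimate of $\sigma^2$.
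\end{remark}

\subsection{Second-order asymptotic distribution of $\RU$}

We use three conditions.
\begin{itemize}
\item[(A1)] The density is $C^3$, and $|\nabla^jp(z)|\le C(1+|z|)^{-\nu-2-j}$ for some $\nu>6$ and $j=0,\ldots,3$.
\item[(A2)] $M=\{\theta_0\}$. No three lines of $\theta_0$ are concurrent, and no point has four or more nearest lines.
\item[(A3)] $H$ is nonsingular and $\rU>0$.
\end{itemize}
Condition (A1) holds for all finite mixtures of nonsingular Gaussian distributions and $t$ distributions with more than six degrees of freedom. The geometric part of (A2) is vacuous for $K=2$.

Under (A1) and (A2), $T(\theta)=T_2(\theta)+O(|\theta|^3)$ for a quadratic polynomial $T_2$ (Lemma \ref{lem:geom}), so $H$ exists. For small $e\in\R^{6K}$, let $\vartheta(e)$ be the solution near $0$ of $A(\theta)\{T_2(\theta)+e\}=0$, given by the implicit function theorem. Put
\[
g(e)=\mathcal R\{T_2(\vartheta(e))+e\},\qquad g'=\nabla g(0),\qquad g''=\nabla^2g(0),\qquad\Sigma=\cov(t_0).
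\]
Let $f_\theta=g'\cdot t_\theta$ and $\sigma^2(\theta)=\var(f_\theta)$. The chain rule gives $f_0=f$.

Write $f^{(k)}$ and $\psi^{(k)}$ for the polynomials that agree with $f$ and $\psi$ on $C_k(0)$. Let $\partial_{kl}$ be the common boundary of $C_k(0)$ and $C_l(0)$. With $\mathcal H^1$ denoting length, and with the lines taken at $\theta_0$, define
\begin{equation}\label{eq:B}
B=\frac12\sum_{k<l}\int_{\partial_{kl}}\big(f^{(k)}-f^{(l)}\big)\,
\frac{\psi^{(k)}\cdot H^{-1}\psi^{(k)}-\psi^{(l)}\cdot H^{-1}\psi^{(l)}}{|\nabla_z(\ell_k^2-\ell_l^2)|}\;p\,d\mathcal H^1 .
\end{equation}
On $\partial_{kl}$ the denominator is comparable to $|\ell_k|=|\ell_l|$, and $|\psi^{(k)}|\le C|\ell_k|(1+|z|)$. Hence the integrals converge absolutely.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Then $\sigma>0$ and, uniformly in $x\in\R$,
\[
\Pr\left\{\frac{\sqrt n(\RU-\rU)}{\sigma}\le x\right\}
=\Phi(x)-\frac{\Phi'(x)}{\sqrt n}\left\{\frac{\kappa_1}{\sigma}+\frac{\kappa_3}{6\sigma^3}(x^2-1)\right\}+o(n^{-1/2}),
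\]
where $\Phi$ is the standard normal distribution function and
\begin{align*}
\kappa_1&=\tfrac12\operatorname{tr}(g''\Sigma)+B,\\
\kappa_3&=P(f-Pf)^3+3(\Sigma g')\tran g''(\Sigma g')-3\,\nabla\sigma^2(0)\tran H^{-1}P(\psi f).
\end{align*}
\end{theorem}

The last term of each coefficient is absent for a smooth function of sample means. The tail condition is close to minimal, because $f$ is piecewise quadratic and $\kappa_3$ contains its third moment. The correction is a bounded even function of $x$, which gives the following.

\begin{corollary}
Under (A1)--(A3), the Kolmogorov distance between $\sqrt n(\RU-\rU)$ and $\cN(0,\sigma^2)$ is $O(n^{-1/2})$. It has exactly this order unless $\kappa_1=\kappa_3=0$. For $x>0$, the interval $\RU\pm x\sigma/\sqrt n$ has coverage $2\Phi(x)-1+o(n^{-1/2})$.
\end{corollary}

\section{Examples}\label{sec:ex}

\subsection{Bivariate Gaussian distributions}

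Put $\mu=(2/\pi)^{1/2}$, $\tau=1-\mu^2$ and $k_4=(3-2\mu^2-3\mu^4)/\tau^2$. These are the mean, variance and kurtosis of the half-normal distribution.

\begin{corollary}\label{cor:gauss}
Let $K=2$, and let $P$ be Gaussian with principal variances in the ratio $\lambda\ge1$.

(i) Suppose that $\lambda>1$ and that the angle $\alpha$ of the major axis has $\sin2\alpha\ne0$. Then (A1)--(A3) hold, and
\[
\gamma:=\rU=\frac{(\lambda-\tau)^2\sin^22\alpha}{(\lambda-\tau)^2\sin^22\alpha+4\lambda\tau}.
\]
Moreover $\sigma^2=\mathcal V(\tau\lambda-\tau)$, whereas $\var(\phi)=\mathcal V(\lambda-\tau)$, with
\[
\mathcal V(d)=\gamma^2(1-\gamma)^2\left\{(1+k_4)\Big(\frac{\lambda+\tau}{\lambda-\tau}\Big)^2+\frac{16\lambda\tau\cot^22\alpha}{d^2}\right\}.
\]
For $\alpha=\pi/4$, the coefficient $\kappa_3$ vanishes for at most one $\lambda$, so the rate $n^{-1/2}$ is attained.

(ii) If $\lambda=1$, then $\RU$ converges in distribution to $\sin^2\beta/(\sin^2\beta+\Lambda)$. Here $\beta$ is uniform on $(0,\pi)$, and $\Lambda$ is independent of $\beta$ and takes exactly the two values $\pi^2-2\pi$ and $\pi^2/4-1$.
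\end{corollary}

In case (i) the optimal single line and the optimal pair are both unique, as Li, Tong and Bickel require. Their variance is too small whenever $\var(X)\neq\var(Y)$. For such a fixed $\alpha$, the limiting coverage of their interval tends to $0$ as $\lambda\downarrow1$. For $\alpha=\pi/8$ the formulas give these values.
\begin{center}
\begin{tabular}{lccc}
\hline
$\lambda$&$4$&$2$&$1.5$\\ \hline
$\sigma^2/\var(\phi)$&$3.0$&$6.8$&$14.0$\\
Limiting coverage of the $95\%$ interval based on $\var(\phi)$&$0.74$&$0.55$&$0.40$\\ \hline
\end{tabular}
\end{center}

\subsection{A singular Hessian}

The condition on $H$ cannot be dropped, even at first order.

\begin{proposition}\label{prop:sing}
For $K=2$ there is a density that satisfies (A1), (A2) and $\rU>0$, and for which $n^{1/6}(\RU-\rU)$ converges in distribution to the real cube root of a nondegenerate centered normal variable.
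\end{proposition}

\section{Discussions}\label{sec:disc}

Estimating the lines changes the limiting variance of $\RU$. Once the variance is corrected, the normal approximation has the same order of accuracy as for an ordinary correlation. Our results concern the global minimizer of the $K$-lines criterion with $K$ fixed. They do not cover a local optimum returned by an algorithm, or a data-driven $K$. The expansion uses the true $\sigma$. A studentized version would also depend on how $\nabla T(0)$ is estimated, and we leave it open.

\clearpage
\begin{center}\Large Supplementary Material\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

Put $F(z)=(1+|z|)^2$. Positive constants $c,C$ do not depend on $n$. Every function class below is built from a bounded number of half-planes and quadratic polynomials, and is VC-subgraph with bounded index. We use these standard results.
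\begin{itemize}
\item[(E1)] Such a class with envelope $G\in L^2(P)$ is Donsker, and $\E\sup_h|\G_nh|^q\le C\,\E(P_nG^2)^{q/2}$ for $q\ge2$ (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.14.1).
\item[(E2)] Let such classes $\{h_{n,w}\}$ be indexed by $w$ in a ball. Suppose that their envelopes satisfy $PG_n^2=O(1)$ and $PG_n^2\one\{G_n>\eta\sqrt n\}\to0$ for all $\eta>0$, and that $\sup_{|w-w'|\le\eta_n}P(h_{n,w}-h_{n,w'})^2\to0$ whenever $\eta_n\to0$. If the covariances converge, then $\G_nh_{n,w}$ converges weakly to a continuous Gaussian process (ibid., Theorem 2.11.22).
\item[(E3)] A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique minimizer (Kim and Pollard, 1990, Lemma 2.6).
\item[(E4)] Let $G_1$ be a distribution function. Let $G_2$ have bounded variation, limits $0$ and $1$ at $\mp\infty$, and a bounded derivative. With hats denoting Fourier--Stieltjes transforms, for every $s_0>0$,
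\[
\sup|G_1-G_2|\le C\int_{|s|\le s_0}|\hat G_1-\hat G_2|\,\frac{ds}{|s|}+\frac{C\sup|G_2'|}{s_0}
\]
(Esseen's inequality; Feller, 1971, Section XVI.3).
\end{itemize}

\subsection{Proof of Theorem \ref{thm:first}}

\begin{lemma}\label{lem:basic}
The set $M$ is nonempty and compact. Its members have distinct lines and cells of positive probability. Outside any given neighborhood of $M$, the function $W$ is bounded away from its minimum, and $\hth$ lies there with probability $O(1/n)$. For $n>2K$, almost surely no observation has two nearest lines in $\hth$, and $P_n\psi_{\hth}=0$.
\end{lemma}

\begin{proof}
Adjoin a line at infinity, at infinite distance from every point. The configurations then form a compact space. Choose $r$ with $P(r-|z|)_+^2>P|z|^2$. A configuration with no line within distance $r$ of the origin has $m_\theta\ge(r-|z|)_+^2$. One with a line through the origin has $m_\theta\le|z|^2$. So for $P$, and for $P_n$ with probability $1-O(1/n)$, we may minimize over the compact set of configurations with a line within distance $r$. On that set $m_\theta(z)$ is continuous in $\theta$ and at most $(r+|z|)^2$. Thus $W$ is continuous there, and $\E\sup_\theta\{P_nm_\theta-W(\theta)\}^2=O(1/n)$ by (E1). This gives existence, compactness and the claims about neighborhoods.

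If a line of a minimizer were at infinity, were repeated, or had a null cell, we could delete it at no cost. Redrawing it through a support point lying on no other line would lower $W$, which is impossible.

Almost surely, no three observations are collinear, and every set of two or more observations has a unique major axis, which contains no observation outside the set. Fix any assignment of the observations to nearest lines of $\hth$. Each line minimizes the loss of its own cluster, which gives $P_n\psi_{\hth}=0$. Each cluster has at least two points, since otherwise its line could also be drawn through a point of positive loss. If an observation were tied, some line would pass through the centroid of its cluster both with and without that observation. It would then pass through the observation, a contradiction.
\end{proof}

Suppose that $\theta,\theta'\in M$ and $\var(m_\theta-m_{\theta'})=0$. The means agree, so $m_\theta=m_{\theta'}$ almost surely. Each $\ell_k^2$ of $\theta$ then equals a squared distance function of $\theta'$ on a set of positive area, so $\theta=\theta'$. Hence $\theta^*$ is unique by (E3).

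Cover $M$ by finitely many coordinate balls. On them $\theta\mapsto t_\theta$ is continuous in $L^2(P)$. By (E1), Lemma \ref{lem:basic} and the almost sure representation theorem, we may assume that $\G_nt_\theta\to\G t_\theta$ uniformly, with a continuous limit, and that $\hth$ approaches $M$. Since $P_nm_{\hth}\le P_nm_{\theta^*}$ and $W(\hth)\ge W(\theta^*)$, we have $\G_nm_{\hth}\le\G_nm_{\theta^*}$. Therefore $\hth\to\theta^*$. A Taylor expansion of $\mathcal R$ at $T(\hth)$ proves (i).

If $M=\{0\}$, then $P_n\psi_{\hth}=0$ and asymptotic equicontinuity give
\begin{equation}\label{eq:score}
\sqrt n\,\nabla W(\hth)=-\G_n\psi+o_P(1),\qquad \sqrt n\{\RU-\Gamma(\hth)\}=\G_n\phi+o_P(1).
\end{equation}
Under (ii), $\nabla W(\theta)=H\theta+o(|\theta|)$, so $\sqrt n\,\hth=-H^{-1}\G_n\psi+o_P(1)$. Expanding $\Gamma$ at $0$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

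Observations deep inside the cells supply two kinds of smooth noise. One kind tilts the clustering criterion linearly, which lets us compute the average response of the lines to one added observation. The other changes $\RU$ without moving the lines, which makes its characteristic function decay. We extract the noise by the splitting device of Nummelin (1978), used for central limit expansions by Bally and Caramellino (2016). The use of convexity in a random linear tilt is familiar from disordered systems (Aizenman and Wehr, 1990).

Let $\Theta$ be a sufficiently small closed ball about $\theta_0=0$.

\subsubsection*{Step 1. Geometry of the cells}

Let $\cS(\theta,r)$ be the set of points whose label under $\theta$ differs from their label under some $\theta'\in\Theta$ with $|\theta'-\theta|\le r$. Let $\mathcal A_j=\{z:2^j\le1+|z|<2^{j+1}\}$.

\begin{lemma}\label{lem:geom}
Assume (A1) and (A2).

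(a) For a polynomial $h$ of degree $d\le4$, the function $\theta\mapsto P(h\one_{C_k(\theta)})$ is a $C^3$ function plus $O(|\theta|^{6-d})$.

(b) For $\theta\in\Theta$, the area of $\cS(\theta,r)\cap\mathcal A_j$ is at most $C4^j[r+\one\{C2^j(|\theta|+r)\ge1\}]$. Consequently,
\begin{equation}\label{eq:switch}
P(F^{5/2}\one_{\cS(0,r)})\le Cr,\qquad P(F^2\one_{\cS(\theta,r)})\le C(r+|\theta|^2).
\end{equation}
\end{lemma}

\begin{proof}
(a) Up to a null set, $C_k(\theta)$ is the disjoint union, over signs $\epsilon_l$, of the convex polygons
\[
\{\epsilon_l\ell_l-\ell_k>0,\ \epsilon_l\ell_l+\ell_k>0\ \text{ for all }l\ne k\}.
\]
Write one of them as $\{a_j^\theta>0\text{ for all }j\}$, and let $\Pi=\{a_j^0\ge0\text{ for all }j\}$.

At each $z\in\Pi$, at most two of the $a_j^0$ vanish, and their gradients are linearly independent. Indeed, if $\ell_k(z)\ne0$, then by (A2) there are at most two such gradients, and they are chords from one point of the unit circle to distinct other points. If $\ell_k(z)=0$, at most one other line $\ell_l$ contains $z$, and the gradients are $\epsilon_l\nabla\ell_l\pm\nabla\ell_k$.

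Let $\mathcal I$ be the family of index sets $I$ for which some point of $\Pi$ has $a_j^0=0$ for all $j\in I$. If $\Pi\neq\emptyset$, these sets correspond to $\Pi$ itself, its edges and its vertices. We claim that
\begin{equation}\label{eq:incl}
\one\{a_j^\theta(z)>0\text{ for all }j\}=\sum_{I\in\mathcal I}(-1)^{|I|}\one\{a_j^\theta(z)\le0\text{ for all }j\in I\}
\end{equation}
whenever $|\theta|(1+|z|)\le c$. For $\theta=0$ this is the usual inclusion--exclusion identity for a convex polygon: the edges visible from a noninterior point form a path, with one more edge than inner vertices.

The family $\mathcal I$ is unchanged when small constants are added to the $a_j^0$. Infeasible systems of linear equations and weak inequalities stay infeasible, and the feasible ones stay feasible by linear independence. So the identity also holds for the shifted functions. Taking the constants to be $a_j^\theta(z)-a_j^0(z)$ proves \eqref{eq:incl}.

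Integrate \eqref{eq:incl} against $hp$. The region $|\theta|(1+|z|)>c$ contributes $O(|\theta|^{6-d})$. Each set on the right is the image of a fixed plane, half-plane or quadrant under an invertible affine map that is analytic in $\theta$. After this change of variables, (A1) allows three differentiations under the integral.

(b) Labels are determined by the signs of the functions $\ell_k\pm\ell_l$. On $\mathcal A_j$ these change by at most $C2^jr$ between $\theta$ and $\theta'$. If such a function is nonconstant at $\theta=0$, its gradient is bounded below on $\Theta$, and its sign can change only in a strip of width $C2^jr$. Otherwise it is a nonzero constant at $\theta=0$, and a sign change requires $C2^j(|\theta|+r)\ge1$. Summing over $j$, with $p\le C2^{-8j}$ on $\mathcal A_j$, gives \eqref{eq:switch}.
\end{proof}

In particular $T=T_2+O(|\theta|^3)$, and $\sigma^2(\theta)$ is differentiable at $0$. By (A3), $H$ is positive definite, and $W(\theta)-W(0)\ge c|\theta|^2$ on $\Theta$.

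\subsubsection*{Step 2. Reduction to a quadratic statistic}

From now on all minimizers are taken over $\Theta$, with ties broken lexicographically. By Lemma \ref{lem:basic}, this changes $\hth$ with probability $O(1/n)$. By (A1) and (E1), $\Xi^+=1+\sup_\Theta|\G_nt_\theta|$ is bounded in $L^q$ for some $q>3$. The Lipschitz function $\theta\mapsto\G_nm_\theta$ has gradient $A(\theta)\G_nt_\theta$ almost everywhere. Quadratic growth of $W$ therefore gives $|\hth|\le C\Xi^+/\sqrt n$.

Put $\bar f_\theta=f_\theta-Pf_\theta$, $\bar f=\bar f_0$, $\delta_\theta=\bar f_\theta-\bar f$ and $Q(e)=e\tran g''e/2$. Define
\[
L=\G_nf,\qquad\Delta=\G_n\delta_{\hth},\qquad S=L+\Delta+n^{-1/2}Q(\G_nt_{\hth}).
\]
Suppose that $\Xi^+\le n^{1/6}$ and $n$ is large. The vector
\[
e=P_nt_{\hth}-T_2(\hth)=n^{-1/2}\G_nt_{\hth}+O(|\hth|^3)
\]
is then small, and $A(\hth)\{T_2(\hth)+e\}=0$. Hence $\hth=\vartheta(e)$ and $\RU=g(e)$. Taylor's theorem gives $|\sqrt n(\RU-\rU)-S|\le C(\Xi^+)^3/n$. Since $q>3$, Markov's inequality yields
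\[
\Pr\{|\sqrt n(\RU-\rU)-S|>\eta n^{-1/2}\}=o(n^{-1/2})\quad\text{for every }\eta>0.
\]
It therefore suffices to prove the expansion for $S$.

We shall leave out the first observation. Define
\[
\G_n'h=n^{-1/2}\sum_{i\ge2}\{h(\xi_i)-Ph\},\quad L'=\G'_nf,\quad\Xi=1+\sup_\Theta|\G_n't_\theta|,\quad J(\theta)=\sum_{i\ge2}m_\theta(\xi_i).
\]
Then $\Xi$ is also bounded in $L^q$. For $b\in\R^{2K}$, let $\cth_b$ minimize $J_b(\theta)=J(\theta)+b\cdot\theta$, and write $\cth$ when $b=0$. For $a>0$ put
\[
\omega_b(a)=\sup\big\{|\theta-\cth_b|:\ \theta\in\Theta,\ J_b(\theta)-J_b(\cth_b)\le a|\theta-\cth_b|\big\}.
\]
Adding an $a$-Lipschitz function to $J_b$ moves its minimizer by at most $\omega_b(a)$. Since $J(\theta)-J(0)\ge cn|\theta|^2-C\sqrt n\,\Xi|\theta|$, every $\theta$ in this supremum, including $\cth_b$, satisfies
\begin{equation}\label{eq:radius}
|\theta|\le C\{\Xi/\sqrt n+(a+|b|)/n\}.
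\end{equation}
By asymptotic equicontinuity, $J(w/\sqrt n)-J(0)=w\tran Hw/2+w\cdot\G_n'\psi+o_P(1)$ uniformly for bounded $w$. With \eqref{eq:radius}, this gives
\begin{equation}\label{eq:lin}
\sqrt n\,\cth_{\sqrt nw}=-H^{-1}(\G_n'\psi+w)+o_P(1)\quad\text{uniformly for bounded }w.
\end{equation}

\subsubsection*{Step 3. Smooth noise from the interiors of the cells}

Regard each block of a vector in $\R^{6K}$ as a linear functional on quadratic polynomials. Then $J(\theta)$ is the pairing of $\sum_{i\ge2}t_\theta(\xi_i)$ with $(\ell_1^2,\ldots,\ell_K^2)$. Let $d_1,\ldots,d_{2K}$ extract the coefficients that serve as the coordinates of $\theta$.

Choose $k$ with $\rho_k\ne0$ at $\theta_0$, and let $d_0$ be a multiple of the Laplacian, placed in block $k$. Every $\ell^2$ has Laplacian $2$. So adding a multiple of $d_0$ to the moments changes $J$ only by a constant, and the components of $\psi^{(k)}$ are harmonic. By \eqref{eq:f}, the Laplacian of $f^{(k)}$ is
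\[
-2\rho_k^2\{1/\var(X\mid C_k)+1/\var(Y\mid C_k)\}\ne0.
\]
Thus $\sigma>0$, the law of $f$ is nonlattice, and we may normalize $g'\cdot d_0=1$. The vectors $d_0,\ldots,d_{2K}$ are linearly independent and vanish on constants. Also $A(\theta)d_0=0$, and $A(\theta)d_j$ is the $j$-th unit vector $e_j$ for $j\ge1$.

\begin{lemma}\label{lem:split}
For large $n$, on an enlarged probability space, there are a $\sigma$-field $\cF\supset\sigma(\xi_1)$, an event $\Omega_n\in\cF$ with $\Pr(\Omega_n^c)\le e^{-cn}$, and independent variables $V_0,\ldots,V_{2K}$, independent of $\cF$, with the following properties. The $V_j$ have a common density $\varrho_n$ with $\sup_{n,v}(1+|v|)^i|\varrho_n^{(l)}(v)|<\infty$ for all $i,l$. On $\Omega_n$, the process
\[
E^\circ_\theta=\G_n't_\theta-\sum_{j=0}^{2K}V_jd_j,\qquad\theta\in\Theta,
\]
is $\cF$-measurable.
\end{lemma}

\begin{proof}
For each $k$ choose a disc on which $p$ is bounded below and which lies in $C_k(\theta)$ for all $\theta\in\Theta$. Divide $\xi_2,\ldots,\xi_n$ into groups of $K$ triples. With positive probability, the $k$-th triple of a group lies in the $k$-th disc for every $k$. The sum of $t_\theta$ over such a group does not depend on $\theta$, and its $K$ count coordinates equal $3$.

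The map from the group to the other $5K$ coordinates is a submersion when no triple is collinear, because affine motions of a triple vary its mean and covariance freely. The law of these coordinates therefore dominates a multiple of Lebesgue measure on some ball.

Hence we can declare each group a success, independently and with a fixed positive probability, so that a successful group has sum $Y+\sum_jU_jd_j$. Here $Y,U_0,\ldots,U_{2K}$ are independent, and the $U_j$ have a common symmetric, smooth, compactly supported density.

Let $N=\lfloor cn\rfloor$ with $c$ small, and let $\Omega_n$ be the event of at least $N$ successes. Generate $N$ independent copies of $(U_j)$ in advance and use them for the first $N$ successes. Let $V_j$ be $n^{-1/2}$ times the sum of the copies of $U_j$. Let $\cF$ record the success indicators, the vectors $Y$ of those groups, and all observations outside those groups.

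The characteristic function $\chi$ of $U_j$ is a Schwartz function with $\chi'(0)=0$ and $|\chi(s)|\le(1+cs^2)^{-1}$. So $\chi(s/\sqrt n)^N$ is bounded in the Schwartz space, and Fourier inversion gives the bounds on $\varrho_n$.
\end{proof}

\subsubsection*{Step 4. The average response of the lines}

\begin{lemma}\label{lem:resp}
(a) $\E\{\Xi\,\omega_b(a)\}\le Ca/n$ for $a\ge1/n$ and $|b|\le\sqrt n$.

(b) For fixed $b$ and $s$, $\ n\,\E\{e^{isL'}(\cth_b-\cth)\}\to-e^{-\sigma^2s^2/2}H^{-1}b$.
\end{lemma}

\begin{proof}
Since $\Theta$ is bounded, the contribution of $\Omega_n^c$ is exponentially small, and we work on $\Omega_n$. Put $V=(V_1,\ldots,V_{2K})$ and $\Xi^\circ=1+\sup_\Theta|E^\circ_\theta|$. Then $\Xi^\circ$ is bounded in $L^q$. The function
\[
J^\circ(\theta)=J(\theta)-J(0)-\sqrt n\,V\cdot\theta
\]
is $\cF$-measurable. The gradient of $J^\circ-(n-1)W$ is $\sqrt nA(\theta)E^\circ_\theta$ almost everywhere, so
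\begin{equation}\label{eq:Jo}
J^\circ(\theta)\ge cn|\theta|^2-C\sqrt n\,\Xi^\circ|\theta|.
\end{equation}

(a) For $a\ge\sqrt n$ use \eqref{eq:radius}. For $a<\sqrt n$, consider the convex function $\Psi(b)=-\min_\Theta J_b$. Let $\theta$ occur in the definition of $\omega_b(a)$, and put $d=\theta-\cth_b$. Evaluating $J_{b+h}$ at $\theta$ and $J_{b-h}$ at $\cth_b$ gives
\[
\Psi(b+h)+\Psi(b-h)-2\Psi(b)\ge-a|d|-h\cdot d.
\]
For some $h=\pm4Kae_j$, the right side is at least $a|d|$. All second differences of $\Psi$ are nonnegative, so
\begin{equation}\label{eq:lap}
a\,\omega_b(a)\le\sum_{j=1}^{2K}\{\Psi(b+4Kae_j)+\Psi(b-4Kae_j)-2\Psi(b)\}.
\end{equation}
Now $\Psi(b)+J(0)=\Psi^\circ(V+b/\sqrt n)$, where $\Psi^\circ(w)=-\min_\theta\{J^\circ(\theta)+\sqrt n\,w\cdot\theta\}$ is $\cF$-measurable. By \eqref{eq:Jo}, $0\le\Psi^\circ(w)\le C(\Xi^\circ+|w|)^2$. Also $\Xi\le C\Xi^\circ(1+V_0^2)(1+|V|^2)$.

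Multiply \eqref{eq:lap} by this bound on $\Xi$ and integrate over $(V_0,V)$ given $\cF$. Translating the variable of integration moves the second differences from $\Psi^\circ$ to the weight $(1+|w|^2)\prod_j\varrho_n(w_j)$. Their step is $4Ka/\sqrt n\le4K$, so by Lemma \ref{lem:split} they are at most $C(a^2/n)(1+|w|)^{-2K-3}$. Thus
\[
a\,\E\{\Xi\omega_b(a)\mid\cF\}\le C(\Xi^\circ)^3a^2/n,
\]
which proves (a).

(b) The $\cF$-measurable function
\[
\varepsilon_n(w)=\sqrt n\,\operatorname*{arg\,min}_\theta\{J^\circ(\theta)+\sqrt n\,w\cdot\theta\}+H^{-1}\{A(0)E^\circ_0+w\}
\]
is bounded by $C(\Xi^\circ+|w|)$. For each $w$ it tends to $0$ in probability, by \eqref{eq:lin} applied at $w-V$. Hence it tends to $0$ in $L^1$. We have exactly
\[
n(\cth_b-\cth)=-H^{-1}b+\sqrt n\{\varepsilon_n(V+b/\sqrt n)-\varepsilon_n(V)\}.
\]
Put $\chi_n(w)=\prod_{j\ge1}e^{is(g'\cdot d_j)w_j}\varrho_n(w_j)$. Integrating over $V$ and translating again, the last term contributes at most
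\[
\int\E|\varepsilon_n(w)|\;\sqrt n\,|\chi_n(w-b/\sqrt n)-\chi_n(w)|\,dw.
\]
This tends to $0$ by dominated convergence. Finally, $\E e^{isL'}\to e^{-\sigma^2s^2/2}$.
\end{proof}

\subsubsection*{Step 5. The effect of an observation on its own label}

\begin{lemma}\label{lem:self}
Let $D=\bar f_{\hth}(\xi_1)-\bar f_{\cth}(\xi_1)$. Then $n\E|D|\le C$, and $n\E(e^{isL}D)\to Be^{-\sigma^2s^2/2}$ for each $s$.
\end{lemma}

\begin{proof}
Let $\hth(z)$ minimize $J(\theta)+m_\theta(z)$, so that $\hth=\hth(\xi_1)$. We condition on $\xi_1=z$, which is independent of $(J,L',\Xi)$. Since $m_\theta(z)$ is $CF(z)$-Lipschitz in $\theta$,
\begin{equation}\label{eq:loo}
|\hth(z)-\cth|\le\omega_0\{CF(z)\},\qquad n\,\E|\hth(z)-\cth|\le CF(z).
\end{equation}

\emph{The centering terms.} By Lemma \ref{lem:geom}(a), for a fixed vector $c_0$,
\[
Pf_{\hth}-Pf_{\cth}=c_0\cdot(\hth-\cth)+O\big\{(|\hth|+|\cth|)|\hth-\cth|+|\hth|^3+|\cth|^3\big\}.
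\]
The cubic terms have expectation $O(n^{-3/2})$. So does the product term for each fixed $z$, by \eqref{eq:radius} and Lemma \ref{lem:resp}(a). By \eqref{eq:loo} and dominated convergence, the whole remainder has expectation $o(1/n)$. The linear term is $O(1/n)$ in $L^1$.

Fix $z$ with a unique nearest line at $\theta_0$, and put $b=\psi(z)$. The function $m_\theta(z)-b\cdot\theta$ is $C_zr$-Lipschitz on $\{\theta\in\Theta:|\theta|\le r\}$. By \eqref{eq:radius},
\[
|\hth(z)-\cth_b|\le\omega_b\{C_z\min(1,\Xi/\sqrt n)\}\le\omega_b(C_zn^{-1/4})+n^{-1/4}\,\Xi\,\omega_b(C_z).
\]
The right side has expectation $O(n^{-5/4})$. Lemma \ref{lem:resp}(b) and dominated convergence now give
\[
n\,\E\{e^{isL}(\hth-\cth)\}\to-e^{-\sigma^2s^2/2}H^{-1}P\psi=0.
\]
So the centering terms contribute nothing to the limit.

\emph{Localization.} It remains to treat $D^*(z)=f_{\hth(z)}(z)-f_{\cth}(z)$. On $\mathcal A_j$ it is bounded by $C4^j$ and vanishes outside $\cS(\cth,\omega_0(C4^j))$. Lemmas \ref{lem:geom}(b) and \ref{lem:resp}(a) give
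\[
n\,\E\int_{\mathcal A_j}|D^*|\,p\le Cn2^{-4j}\,\E\{2^j\omega_0(C4^j)+(2^j|\cth|)^3\}\le C2^{-j}.
\]
This proves $n\E|D|\le C$ and lets us restrict to a bounded set of $z$. On such a set we may replace $e^{isL}$ by $e^{isL'}$. We may also assume that $\Xi/\sqrt n$ is below any fixed constant, since the contrary has probability $O(n^{-3/2})$.

At $\theta_0$, only finitely many points lie on two lines or have three nearest lines. The strips in the proof of Lemma \ref{lem:geom}(b) meet the discs of radius $\eta$ about these points in area $O\{\eta\,\omega_0(C)\}$. Those discs therefore contribute $O(\eta)+o(1)$ to $n\E\int|D^*|p$.

Since \eqref{eq:B} converges absolutely, a partition of unity reduces the problem to $\int\chi D^*p$, where $\chi$ is smooth and supported in a small disc of one of two kinds. A disc of the first kind lies inside a cell, and $D^*=0$ on it. On a disc of the second kind only two lines $k,l$ can be nearest, $\partial_{kl}$ is a segment, and the derivative of $\ell_k^2-\ell_l^2$ normal to this segment is bounded away from zero. Constants may now depend on the disc.

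\emph{The displacement of the boundary.} Define
\[
\beta_k(z)=\min_\theta\{J(\theta)-J(\cth)+\ell_k^2(z;\theta)-\ell_k^2(z;\cth)\}.
\]
Interchanging the minima over $\theta$ and over labels shows that the label of $z$ under $\hth(z)$ minimizes $\ell_k^2(z;\cth)+\beta_k(z)$ over $k$. The linearized version of $\beta_k$ is
\begin{equation}\label{eq:beta}
\beta_k^\circ(z)=\min_\theta\{J(\theta)-J(\cth)+b\cdot(\theta-\cth)\}=\int_0^1b\cdot(\cth_{ub}-\cth)\,du,\qquad b=\psi^{(k)}(z).
\end{equation}
The second equality holds because the minimum with $ub$ in place of $b$ is concave in $u$, vanishes at $u=0$, and has the integrand as a supergradient.

Put $\omega=\omega_0(C)$ and $r=C'\Xi/\sqrt n$, with $C'$ so large that $r\ge\omega$. The minimizers defining $\beta_k$ and $\beta_k^\circ$ lie within $\omega$ of $\cth$ and within $r$ of $0$. Hence $|\beta_k|+|\beta_k^\circ|\le C\omega$. Comparing the two objectives at both minimizers gives
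\[
\beta_k(z)=\beta_k^\circ(z')+O(r\omega)\quad\text{whenever }|z-z'|\le Cr.
\]

Labels can differ only within $O(r)$ of $\partial_{kl}$. Consider the normal through $z'\in\partial_{kl}$, and let $h=(\ell_k^2-\ell_l^2)(\,\cdot\,;\cth)$. Within that distance, the absolute slope of $h$ along the normal is $|\nabla_z(\ell_k^2-\ell_l^2)(z';0)|+O(r)$. Under $\cth$, the label is $k$ where $h<0$ and $l$ where $h>0$. Under $\hth(z)$, the same holds with threshold $\beta_l^\circ(z')-\beta_k^\circ(z')$, except on an interval of length $O(r\omega)$. Integrating along normals gives
\[
\int\chi D^*p=\int_{\partial_{kl}}\chi\,\big(f^{(k)}-f^{(l)}\big)\frac{\beta_l^\circ-\beta_k^\circ}{|\nabla_z(\ell_k^2-\ell_l^2)|}\,p\,d\mathcal H^1+O(r\omega).
\]
By Lemma \ref{lem:resp}(a), $n\E(r\omega)=O(n^{-1/2})$ and $n\E|\beta_k^\circ|\le C$. By \eqref{eq:beta} and Lemma \ref{lem:resp}(b),
\[
n\,\E(e^{isL'}\beta_k^\circ)\to-\tfrac12e^{-\sigma^2s^2/2}\,\psi^{(k)}\cdot H^{-1}\psi^{(k)}.
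\]
Dominated convergence yields \eqref{eq:B}.
\end{proof}

\subsubsection*{Step 6. The square of the remainder}

By \eqref{eq:switch},
\begin{equation}\label{eq:delta}
P\delta_\theta^2+P(F^{3/2}|\delta_\theta|)\le C|\theta|.
\end{equation}

\begin{lemma}\label{lem:kiefer}
The variables $\sqrt n\Delta^2$ are uniformly integrable, and for each $s$,
\[
\sqrt n\,\E(e^{isL}\Delta^2)-\sqrt n\,\E(e^{isL'}P\delta_{\cth}^2)\to0.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_1+\Delta_2$ by restricting $f_\theta-f_0$ to $\{F\le\sqrt n\}$ and to its complement. By (E1),
\[
\E\Delta_2^2\le CP(F^2\one\{F>\sqrt n\})=o(n^{-1/2}).
\]
For $r\ge n^{-1/2}$, the first restriction has envelope $G=CF\one\{F\le\sqrt n\}\one_{\cS(0,r)}$ on $\{|\theta|\le r\}$. By \eqref{eq:switch}, $PG^2\le Cr$ and $PG^3\le Cn^{1/4}r$. Rosenthal's inequality for nonnegative variables gives
\[
\E(P_nG^2)^{3/2}\le C\{(PG^2)^{3/2}+n^{-1/2}PG^3\}\le Cr^{3/2}.
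\]
Apply (E1) with $r=2^j/\sqrt n$, and recall that $\Pr(\sqrt n|\hth|>2^{j-1})\le C2^{-jq}$. By H\"older's inequality, for $2<a<3$,
\[
\E|n^{1/4}\Delta_1|^a\le C\sum_{j\ge0}2^{ja/2}\,2^{-jq(1-a/3)}.
\]
Since $q>3$, this is finite for $a$ close to $2$. Uniform integrability follows.

The functions $n^{1/4}(f_{w/\sqrt n}-f_0)$ satisfy the envelope and continuity conditions of (E2) on bounded sets of $w$, by \eqref{eq:switch}. Their covariances are asymptotically equicontinuous, so every subsequence has a further one along which they converge locally uniformly. Their covariances with $t_0$ are $O(n^{-1/4})$.

Along such a subsequence, $(\G_nt_0,\ n^{1/4}\G_n\delta_{w/\sqrt n})$ converges to $(Z,\mathbb B(w))$, where $Z\sim\cN(0,\Sigma)$ and $\mathbb B$ is a continuous Gaussian process independent of $Z$. Both $\sqrt n\,\hth$ and $\sqrt n\,\cth$ converge jointly with these to $w^*=-H^{-1}A(0)Z$. By uniform integrability and \eqref{eq:delta}, both expectations in the lemma converge to $\E\{e^{isg'\cdot Z}\mathbb B(w^*)^2\}$.
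\end{proof}

\subsubsection*{Step 7. Characteristic functions}

By exchangeability, $\E(e^{isL}\Delta)=\sqrt n\,\E\{e^{isL}\delta_{\hth}(\xi_1)\}$. Moreover, $\delta_{\hth}(\xi_1)=\delta_{\cth}(\xi_1)+D$, and $\E\{e^{isL'}\delta_{\cth}(\xi_1)\}=0$ by independence. Hence $\sqrt n(\E e^{isS}-\E e^{isL})=I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\sqrt n\,\E\big[e^{is(L+\Delta)}\{e^{isQ(\G_nt_{\hth})/\sqrt n}-1\}\big],\\
I_2&=\sqrt n\,\E\{e^{isL}(e^{is\Delta}-1-is\Delta)\},\\
I_3&=isn\,\E\big[e^{isL'}\{e^{is\bar f(\xi_1)/\sqrt n}-1\}\delta_{\cth}(\xi_1)\big],\\
I_4&=isn\,\E(e^{isL}D).
\end{align*}

\emph{Limits for fixed $s$.} Since $\G_nt_{\hth}\to Z$ in distribution and is bounded in $L^3$,
\[
I_1\to is\,\E\{e^{isg'\cdot Z}Q(Z)\}=\tfrac12e^{-\sigma^2s^2/2}\{is\operatorname{tr}(g''\Sigma)+(is)^3(\Sigma g')\tran g''\Sigma g'\}.
\]
Lemma \ref{lem:kiefer} gives $I_2=\frac12(is)^2\sqrt n\,\E(e^{isL'}P\delta_{\cth}^2)+o(1)$. The bound $|e^{ix}-1-ix|\le C|x|^{3/2}$ and \eqref{eq:delta} give $I_3=(is)^2\sqrt n\,\E\{e^{isL'}P(\bar f\delta_{\cth})\}+o(1)$. The two nonsmooth functions of $\cth$ combine into a differentiable one:
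\[
P\delta_\theta^2+2P(\bar f\delta_\theta)=\sigma^2(\theta)-\sigma^2(0).
\]
Therefore
\[
I_2+I_3\to\tfrac12(is)^2\,\E\{e^{isg'\cdot Z}\,\nabla\sigma^2(0)\cdot w^*\}=-\tfrac12(is)^3e^{-\sigma^2s^2/2}\,\nabla\sigma^2(0)\tran H^{-1}P(\psi f).
\]
Finally, $I_4\to isBe^{-\sigma^2s^2/2}$ by Lemma \ref{lem:self}.

\emph{Domination.} Fix $a>0$. We claim that for $|s|\le a\sqrt n$,
\begin{equation}\label{eq:dom}
|I_j|\le C_a|s|\{(1+s^2)^{-1}+e^{-cn}\},\qquad j=1,\ldots,4.
\end{equation}
After division by $|s|$, each integrand has an $L^{3/2}$ norm that is at most polynomial in $n$. So H\"older's inequality disposes of $\Omega_n^c$.

On $\Omega_n$, condition on $\cF$ and $V_1,\ldots,V_{2K}$. The variable $V_0$ changes the criteria only by constants, so $\xi_1,\hth,\cth,\Delta$ and $D$ are then fixed. Each of $L$ and $L'$ is $V_0$ plus a constant. Integration over $V_0$ gives a factor $|\hat\varrho_n(s)|\le C(1+|s|)^{-3}$ in $I_2,I_3,I_4$. The remaining factors have expected absolute values at most $Cs^2$, $Cs^2$ and $C|s|$, by Lemma \ref{lem:kiefer}, \eqref{eq:delta} and Lemma \ref{lem:self}.

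For $I_1$, write $\G_nt_{\hth}=Y+V_0d_0$, with $Y$ fixed by the conditioning. The conditional expectation has the modulus of
\[
\int e^{isv}h(v)\varrho_n(v)\,dv,\qquad h(v)=\sqrt n\{e^{isQ(Y+vd_0)/\sqrt n}-1\}.
\]
For $|s|\le a\sqrt n$, each of $h,h',h''$ is at most $C_a|s|(1+|Y|^2+v^2)$ in modulus. Integrate by parts twice when $|s|>1$, and use $\E|Y|^2\le C$. This proves \eqref{eq:dom}.

\emph{Conclusion.} The law of $f$ is nonlattice and has a third moment. The classical estimate for sums (Feller, 1971, Section XVI.4, proof of Theorem 1) is
\[
\int_{|s|\le a\sqrt n}\Big|\E e^{isL}-e^{-\sigma^2s^2/2}\Big\{1+\frac{(is)^3P\bar f^3}{6\sqrt n}\Big\}\Big|\frac{ds}{|s|}=o(n^{-1/2}).
\]
Combining it with the limits above, \eqref{eq:dom} and dominated convergence, we obtain
\[
\int_{|s|\le a\sqrt n}\Big|\E e^{isS}-e^{-\sigma^2s^2/2}\Big\{1+\frac{is\kappa_1+(is)^3\kappa_3/6}{\sqrt n}\Big\}\Big|\frac{ds}{|s|}=o(n^{-1/2}).
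\]
By (E4), the uniform error in the expansion for $S$ is at most $o(n^{-1/2})+C/(a\sqrt n)$, where $C$ does not depend on $a$. Since $a$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Corollary \ref{cor:gauss}}

\emph{The optimal lines.} First let $P=\cN(0,I)$. For independent standard normal variables $N,N'$, put $\mu_s=\E|N-s|$ and $\tau_s=\var|N-s|$. Jensen's inequality, conditional on $N$ and the sign of $N'$, gives
\[
(\mu^2+s^2)^{1/2}=\E|N+sN'/\mu|>\mu_s\qquad(s\ne0).
\]
Hence $\tau_s>\tau$ for $s\ne0$. After a rotation, two crossing lines are $(u-s)\cos a\pm(v-s')\sin a=0$ with $0<a<\pi/2$. Their loss is $(|u-s|\cos a-|v-s'|\sin a)^2$, so
\begin{equation}\label{eq:cross}
W=\tau_s\cos^2a+\tau_{s'}\sin^2a+(\mu_s\cos a-\mu_{s'}\sin a)^2.
\end{equation}
Parallel lines $v=s\pm c$, $c\ge0$, have $W=\tau_s+(\mu_s-c)^2$. Thus $\min W=\tau$, and $M$ consists of two families: the perpendicular crosses at the origin, and the rotations of the pair $v=\pm\mu$.

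Now let $\lambda>1$, and take principal coordinates $(u,v)$ with variances $\lambda$ and $1$. Stretching the $u$-axis by $\sqrt\lambda$ multiplies distances to a line by a factor of at least $1$, with equality only for lines parallel to that axis. So $v=\pm\mu$ is the unique minimizer.

A covariance matrix with eigenvalues $l_1>l_2$ and major axis at angle $\alpha$ has squared correlation $\gamma$ given by
\begin{equation}\label{eq:odds}
\frac{\gamma}{1-\gamma}=\frac{(l_1-l_2)^2}{4l_1l_2}\sin^22\alpha.
\end{equation}

\emph{Part (i).} Both cells have covariance $\operatorname{diag}(\lambda,\tau)$ in $(u,v)$, which gives $\gamma$. Put $\tilde v=v-\mu\operatorname{sign}v$ and $h=u^2/\lambda-\tilde v^2/\tau$. A small change $\eta$ in $\cov(u,v)$ turns the major axis by $\eta/(\lambda-\tau)$ to first order. Differentiating \eqref{eq:odds} therefore gives
\[
\phi=\gamma+\gamma(1-\gamma)\Big\{\frac{\lambda+\tau}{\lambda-\tau}\,h+\frac{4\cot2\alpha}{\lambda-\tau}\,u\tilde v\Big\}.
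\]
The variables $h$ and $u\tilde v$ are uncorrelated, with variances $1+k_4$ and $\lambda\tau$. Hence $\var(\phi)=\mathcal V(\lambda-\tau)$.

To find $f$, write $\ell_\pm=v\cos a_\pm-u\sin a_\pm\mp\mu-c_\pm$, and let $\bar a,\bar c$ be the averages of $a_\pm$ and of $c_\pm$. To first order the boundary is $v=\bar au+\bar c$. The other bisector is at distance of order at least $1/|\theta|$ and is negligible. For a polynomial $k$, the first-order change in $P(k\one_{C_\pm})$ is thus $\mp(\mu/2)\E\{k(u,0)(\bar au+\bar c)\}$. It follows that, to first order,
\[
\partial W/\partial a_\pm=(\lambda-\tau)a_\pm-\lambda\mu^2\bar a,\qquad\partial W/\partial c_\pm=c_\pm-\mu^2\bar c.
\]
In these coordinates $H$ has the positive eigenvalues $\tau(\lambda-1)$, $\lambda-\tau$, $\tau$ and $1$. The $\bar a$-component of $-H^{-1}\psi$ is $u\tilde v/\{\tau(\lambda-1)\}$.

By central symmetry, $\bar c$ has no first-order effect on $\Gamma$. The slope $\bar a$ changes $\cov(u,v)$ in each cell by $\lambda\mu^2\bar a$, and leaves the masses and the variances of $u$ and $v$ unchanged to first order. So $f$ is obtained from $\phi$ by multiplying the term in $u\tilde v$ by
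\[
1+\frac{\lambda\mu^2}{\tau(\lambda-1)}=\frac{\lambda-\tau}{\tau(\lambda-1)}.
\]
This gives $\sigma^2$.

Let $\alpha=\pi/4$. Then $\gamma=G(x)$ with $G(x)=\tanh^2(x/2)$ and $x=\log(\lambda/\tau)$, and $\bar f=G'(x)h$. The direction $\Sigma g'=P(t_0\bar f)$ is invariant under reflection in both axes. Along it $\vartheta$ changes only the separation of the lines, so the cells stay fixed and the last term of $\kappa_3$ vanishes.

Under $(1+\eta h)P$, the log ratio of the within-cell variances changes by a function of $\eta$ that is free of $\lambda$ and has derivative $1+k_4$ at $0$. The chain rule gives, for an absolute constant $c_1$,
\[
\frac{\kappa_3}{\sigma^3}=c_1+3(1+k_4)^{1/2}\frac{G''(x)}{G'(x)}=c_1+\frac32(1+k_4)^{1/2}\,\frac{1-3\gamma}{\sqrt\gamma}.
\]
This is strictly decreasing in $\lambda$.

\emph{Part (ii).} The cell eigenvalues are $(1,\tau)$ for a parallel pair and $(2-\tau,\tau)$ for a cross. By \eqref{eq:odds}, $\Gamma=\sin^22\alpha/(\sin^22\alpha+\Lambda)$ with the two stated values of $\Lambda$. Rotation invariance makes the angle of $\theta^*$ uniform and independent of its family.

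Let $k$ be the residual of $|z|$ after linear regression on $1$ and $|z|^2$. The angular average of $m_\theta$ is $\tau|z|^2/2$ for a cross, and $|z|^2/2-4\mu|z|/\pi+\mu^2$ for a parallel pair. So $\cov(k,m_\theta)$ is zero on one family and a nonzero constant on the other. The difference between the minima of $\G m_\theta$ over the two families is therefore a nonzero multiple of $\G k$ plus an independent variable. It takes both signs with positive probability. Theorem \ref{thm:first}(i) completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:sing}}

Let $p_0$ be the average of the $\cN(0,I)$ and $\cN(0,4I)$ densities. By the preceding proof, its minimizers are exactly the perpendicular crosses at the origin. Near them use coordinates $(\alpha,w)$, where $\alpha$ is the angle of the cross modulo $\pi/2$, and $w=(a-\pi/4,s,s')$ as in \eqref{eq:cross}. That formula expands as
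\[
\tau+\tau(s^2+s'^2)/2+2\mu^2(a-\pi/4)^2+o(|w|^2).
\]
By scaling, the Hessian in $w$ is positive definite under $p_0$.

In polar coordinates $(r,\beta)$ put $p=p_0+\eta r^8e^{-r^2}h(\beta)$, where $h$ is a combination of harmonics of orders $4$ and $8$. For small $\eta>0$ this is a smooth density satisfying (A1). The function $\min(\sin^2\beta,\cos^2\beta)$ has nonzero Fourier coefficients of these orders. We can therefore choose $h$ so that
\[
W(\alpha,0)=\text{constant}+\eta\sin^4(2\alpha-\pi/4).
\]

Near the crosses the cells are unions of quadrants, so $T$ is smooth in $(\alpha,w,\eta)$. Rotation by $\pi/2$ preserves $p$ and maps $w$ to $(-w_1,-w_3,w_2)$. Hence $\nabla_wW(\alpha,0)=0$. Since $|p/p_0-1|\le C\eta$, Lemma \ref{lem:basic} shows that for small $\eta$ all minimizers lie near the crosses. There $W$ is uniformly convex in $w$. So the unique minimizer is $(\pi/8,0)$. At this point $\Gamma$ and $\partial\Gamma/\partial\alpha$ are nonzero for $\eta=0$, by \eqref{eq:odds}, and hence for small $\eta$.

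By \eqref{eq:score}, $\widehat w=O_P(n^{-1/2})$, and $\sqrt n\,\partial_\alpha W(\hth)$ has a centered normal limit. This limit is nondegenerate because $\partial_\alpha m_\theta\neq0$ almost everywhere. Moreover,
\begin{align*}
\partial_\alpha W(\hth)&=\{64\eta+o_P(1)\}(\widehat\alpha-\pi/8)^3+O(|\widehat w|^2),\\
\RU-\rU&=\{\partial_\alpha\Gamma(\theta_0)+o_P(1)\}(\widehat\alpha-\pi/8)+O_P(n^{-1/2}).
\end{align*}
These two relations prove the claim. \qed

\end{document}
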